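# Deconvolution of distributions with irregularly spaced atoms or knots when the error distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2016) deconvolve a single sample, contaminated by unknown symmetric errors, by estimating the distribution of least variance that has the observed phase function. This recovers the signal distribution only if the latter is that minimiser. We show that, among distributions on a compact interval, this property holds only on a nowhere dense set. We then give an estimator that does not need it. The signal is assumed to be discrete, or to have a spline density of known order with summable jumps, and to have at least three atoms or knots, linearly independent over the rationals. There may be infinitely many of them. Our estimator is strongly consistent for every such signal and every error whose characteristic function is positive almost everywhere, without moment or support conditions. Suitably tuned, it converges in the bounded Lipschitz metric at rate $n^{-1/2}$, up to a logarithmic factor, for almost every draw from a Dirichlet process with bounded base density, provided the error characteristic function has a polynomial lower bound.

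**Some key words:** almost periodic function, Dirichlet process, errors-in-variables, identifiability, phase function.

**Short title:** Deconvolution with irregular knots and unknown errors.

## 1 Introduction

Deconvolution is the problem of recovering the distribution $F_X$ of a variable $X$ from a sample of values of $W=X+U$, where the error $U$ is independent of $X$. The classical theory takes $F_U$ to be known. Delaigle and Hall (2016), referred to below as DH, proposed a method that needs neither this knowledge nor replicated data. If the characteristic function $\phi_U$ is positive, then $X$ and $W$ have the same phase function $\phi/|\phi|$. DH estimate the distribution $F_X^0$ that has least variance among those with this phase function.

Their general consistency result, Theorem 7, states that their estimator converges in probability to $F_X^0$. It requires that $F_X^0$ be unique, that $E(W^4)<\infty$ and that $|\phi_W|$ have a polynomial lower bound, and it gives no rate. To conclude that $F_X$ itself has been recovered, one needs their assumption

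> (MV) $F_X$ is the only distribution of least variance among those with its phase function.

Their Theorem 5 gives a root-$n$ rate under (MV) and further conditions, when $F_X$ has a bounded number of atoms. DH argued that (MV) should be typical when $F_X$ is drawn from a "random universe", for example one in which the atoms are irregularly spaced. What they proved for such universes is that $F_X$ has no symmetric convolution factor, which is weaker.

We first show that this gap is real. Assumption (MV) fails on a dense open set of distributions on any compact interval, and it fails with positive probability in the universe that DH construct (Theorem 1).

Our main results show that irregular spacing nevertheless suffices for deconvolution. They cover discrete distributions and spline densities having at least three, and possibly infinitely many, rationally independent atoms or knots. Such a distribution is identified whenever $\phi_U>0$ almost everywhere (Theorem 2). If the order of the spline is known, a fully data-driven estimator converges almost surely to $F_X$ (Theorem 3). This needs neither (MV), nor moments, nor a lower bound on $|\phi_W|$. Under a lower bound on $\phi_U$ we also obtain rates of convergence (Theorem 4). When that bound is polynomial, the rate is nearly parametric for Dirichlet process draws with a bounded base density.

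The method has two ingredients. First, the phase function has a discrete spectrum, from whose highest lines the three heaviest knots can be read. Secondly, the signal uniquely solves a convex problem, in which the weight on those three points is maximised subject to the phase constraint.

For known errors, see Carroll and Hall (1988) and Fan (1991). Errors known up to scale were treated by Butucea and Matias (2005), Meister (2006) and, for infinite mixtures, Bariletto et al. (2026). For unknown symmetric errors, Bordes et al. (2006), Hunter et al. (2007) and Butucea and Vandekerkhove (2014) studied signals with a known finite number of atoms, with identification results for two or three atoms. Our phase constraint is the Fourier form of the symmetry condition of Hunter et al. (2007). Nghiem and Potgieter (2018) extended the DH method to heteroscedastic errors, and Florens et al. (2020) estimated a boundary under symmetric errors. Law et al. (2017) exhibited two symmetric indecomposable distributions with the same phase function. Gassiat et al. (2022) allow unknown noise, but need a multivariate signal with dependent components. We know of no published consistency or rate result for the present model with infinitely many atoms of unrestricted weights.

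We also borrow ideas from signal processing. Recovery of a finite sequence from its Fourier phase was studied by Hayes et al. (1980). Jacques and Feuillen (2021) treat phase consistency as a linear constraint in $\ell_1$ minimisation, for Gaussian measurements. Proving optimality in total variation problems by a dual certificate follows Candès and Fernandez-Granda (2014). Beinert and Plonka (2017) treat spikes and splines together when recovering signals from the Fourier modulus. The spectrum of the phase of a few sinusoids appears in the theory of hard limiters; see Sollfrey (1965).

Section 2 gives the model and section 3 the estimator. Identifiability is treated in section 4, large-sample properties in section 5, and limitations in section 6. Proofs are in the appendix.

## 2 Models and main assumptions

### 2.1 Model for data, and assumption on the error distribution

The data $W_1,\dots,W_n$ are independent copies of $W=X+U$, with $X$ and $U$ independent. We assume that

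$$\phi_U(t)\ \text{is real and strictly positive for almost every } t. \tag{2.1}$$

This includes all the errors allowed by DH.

Signed measures are always real and finite. For a signed measure $\nu$, write $\phi_\nu(t)=\int e^{ity}\,d\nu(y)$ and let $\|\nu\|$ be the total variation norm. Let $\|\nu\|_{\rm BL}$ be the supremum of $|\int g\,d\nu|$ over 1-Lipschitz functions $g$ with $|g|\le1$. On probability measures this norm metrises weak convergence.

### 2.2 Assumption on the distribution of X

For an integer $k\ge0$, let $\mathcal D_k$ be the class of distributions $F_X$ for which

$$(-it)^k\phi_X(t)=Z\,\phi_\kappa(t),\qquad \kappa=\sum_{j=1}^m a_j\delta_{x_j},\qquad \sum_{j=1}^m|a_j|=1, \tag{2.2}$$

where $Z>0$, the weights $a_j$ are real and nonzero, and

$$3\le m\le\infty,\ \text{and the points } x_j \text{ are linearly independent over the rationals.} \tag{2.3}$$

We call the $x_j$ knots. If $k=0$, then $F_X=\kappa$ is discrete. If $k=1$, then $X$ has a density that changes only by jumps, of size $Za_j$ at $x_j$. For general $k\ge1$ the density is a spline of degree $k-1$. The knots may be unbounded, or dense in the line. Our estimator uses $k$, but nothing else about $F_X$.

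Put $p_j=|a_j|$ and $\epsilon_j=\operatorname{sgn}a_j$. A knot is called heavier than another if its $p_j$ is larger. Given an enumeration of the knots, and a finite $N\le m$, define

$$R_N=\sum_{j>N}p_j,\qquad \Delta_N=\min\Big\{\Big|\sum_{j\le N}v_jx_j\Big|:\ v\in\mathbb Z^N,\ 0<\sum_j|v_j|\le6\Big\}.$$

By (2.3), $\Delta_N>0$.

**Remark 1.** Neither the atomic form of $\kappa$ nor the independence of the knots can simply be deleted. If $V$ satisfies (2.1), then the signal $X$ with error $V$ gives the same data as the signal $X+V$ with no error. If $V$ has masses $1/8,\,3/4,\,1/8$ at $-1,0,1$, then $X+V$ still satisfies (2.2). If $V$ has distribution $\frac12\delta_0+\frac12{\rm N}(0,1)$, the knots are unchanged and $\kappa$ acquires a continuous part.

## 3 Methodology

### 3.1 Estimating κ

Let $\hat\phi_W$ be the empirical characteristic function, and put

$$\psi(t)=(-i\operatorname{sgn}t)^k\phi_W(t),\qquad \hat\psi(t)=(-i\operatorname{sgn}t)^k\hat\phi_W(t).$$

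Let $\rho=\psi/|\psi|$ and $\hat\rho=\hat\psi/|\hat\psi|$, with $0/0=0$. By (2.1) and (2.2), almost everywhere,

$$\psi=u\,\phi_\kappa,\qquad u(t)=Z|t|^{-k}\phi_U(t)>0. \tag{3.1}$$

Thus $\rho$ is the phase function of $\kappa$. Define

$$\omega(t)=\frac1{\pi(1+t^2)},\qquad M_T(g)=\int g(Ts)\,\omega(s)\,ds,\qquad \delta_n=3\Big(\frac{\log n}{n}\Big)^{1/2}.$$

Fix an even, infinitely differentiable function $B:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. Given $T\ge1$, we proceed in three steps.

*Step 1. Locate three knots.* Compute the real-valued function $\hat\gamma(y)=M_T\{\hat\rho(t)e^{-ity}\}$. Choose $\hat s_1,\hat s_2,\hat s_3$ in turn to maximise $|\hat\gamma|$, respectively, over

- the whole line;
- the points at distance at least $T^{-1/2}$ from $\hat s_1$;
- the points at distance at least $T^{-1/2}$ from the lattice $\hat s_1+\mathbb Z(\hat s_2-\hat s_1)$.

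If the last set is empty, $\hat s_3$ is arbitrary. Put

$$\hat w(y)=\sum_{r=1}^3\operatorname{sgn}\{\hat\gamma(\hat s_r)\}\,B\{T(y-\hat s_r)\}.$$

*Step 2. Solve a convex problem.* Let $\hat\nu$ maximise $\int\hat w\,d\nu$, to within $1/n$, over signed measures satisfying

$$\|\nu\|\le1,\qquad \int\big|\operatorname{Im}\{\phi_\nu(t)\overline{\hat\psi(t)}\}\big|\,\omega(t)\,dt\le\delta_n. \tag{3.2}$$

*Step 3. Merge nearby mass.* For a signed measure $\nu$, let $\tau(y)$ be the barycentre of the restriction of $|\nu|$ to $[y-8/T,\,y+8/T]$, with $\tau(y)=y$ if that restriction is zero. Let $\nu^\sharp$ be the image of $\nu$ under $\tau$. This is one step of the mean shift of Fukunaga and Hostetler (1975). Our estimator of $\kappa$ is $\hat\kappa=\hat\nu^\sharp$.

### 3.2 Estimating F_X

If $k=0$, let $\hat F_X$ be a distribution that minimises the bounded Lipschitz distance to $\hat\kappa$, to within $1/n$. If $k\ge1$, let $(\hat F_X,\hat Z)$ minimise, to within $1/n$,

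$$Q(G,z)=\int\Big[\big|(-it)^k\phi_G(t)-z\phi_{\hat\kappa}(t)\big|+\big\{|\hat\phi_W(t)|-|\phi_G(t)|\big\}_+\Big]e^{-t^2}dt$$

over distributions $G$ and numbers $z\ge0$. The second term reflects the inequality $\phi_U\le1$, which DH also use. Here it determines the constant $Z$.

### 3.3 Choosing T

Let $\hat T$ minimise, over $T\in\{1,\dots,n\}$,

$$S_n(T)=T^{-1}+M_T\big(1\{|\hat\phi_W|\,\omega<\delta_n\}\big).$$

The second term is a weighted proportion of frequencies at which the phase is poorly estimated. Our results hold however the optimisers in this section are selected.

## 4 Identifiability of F_X

### 4.1 Examples of random universes

Condition (2.3) holds with probability 1 if there are at least three knots and every finite set of them has a joint density. This covers the universes with irregularly spaced atoms in Theorem 1 of DH, when there are three or more atoms and "continuous" is read as absolutely continuous. Here are two examples with $m=\infty$.

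*Example 1 ($k=0$).* Let the $x_j$ be independent with a common bounded density. Independently of them, let $a_j=V_j\prod_{l<j}(1-V_l)$, where the $V_j\sim{\rm Beta}(1-d,\vartheta+jd)$ are independent, $0\le d<1$ and $\vartheta>0$. This is the Dirichlet process if $d=0$ (Sethuraman, 1994), and the process of Pitman and Yor (1997) otherwise.

At most $(2N+1)^6$ vectors enter the definition of $\Delta_N$, so $\Pr(\Delta_N<N^{-8})=O(N^{-2})$. By the Borel–Cantelli lemma, almost surely there is $c>0$ such that

$$\Delta_N\ge cN^{-8}\quad\text{for all }N. \tag{4.1}$$

Also, $E(R_N)=\prod_{j\le N}(\vartheta+jd)/(\vartheta+jd+1-d)$. Apply Markov's inequality and the Borel–Cantelli lemma, along powers of 2 if $d>0$. Almost surely, $R_N=O(e^{-cN})$ for some $c>0$ if $d=0$, and $R_N=O(N^{-\alpha})$ for every $\alpha<(1-d)/d$ if $d>0$.

*Example 2 ($k=1$).* Let $F_X$ be a mixture of uniform distributions on $[\xi_j,\xi_j+h_j]$, with the weights of Example 1 for $d=0$. Let the $\xi_j$ and $h_j>0$ all be independent, with uniformly bounded densities. This is an infinite analogue, with random centres, of the kernel mixtures in section 5.5 of DH. Almost surely $h_j\ge j^{-2}$ for large $j$. Hence $F_X\in\mathcal D_1$ and $R_N=O(e^{-cN})$, and (4.1) follows as before.

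As in DH, all statistical statements are conditional on the distribution that has been drawn.

### 4.2 Failure of the minimum variance assumption

**Theorem 1.** *Let $I$ be a compact interval of positive length, and give the distributions on $I$ the weak topology. There is a dense open set of them, each member of which has the same phase function as some distribution on the line with strictly smaller variance.*

See Appendix A.1 for a proof. It follows that (MV) fails with positive probability in any universe that charges every nonempty open set of distributions on $I$. This includes the universe in section 5.2 of DH, with normal atoms and weights uniform on the simplex. It also includes the Dirichlet process whose base measure has support $I$. For these draws, the limit $F_X^0$ in their Theorem 7 is not $F_X$.

### 4.3 Recovering F_X from the phase function

The next theorem replaces (MV) by an extremal property that holds throughout $\mathcal D_k$.

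**Theorem 2.** *Assume (2.1), and let $F_X\in\mathcal D_k$.*

*(i) The limit $\gamma(y)=\lim_{T\to\infty}M_T\{\rho(t)e^{-ity}\}$ exists and is real for every $y$. Let $y_1$ maximise $|\gamma|$ over $\mathbb R$, let $y_2$ maximise it over $\mathbb R\setminus\{y_1\}$, and let $y_3$ maximise it outside $y_1+\mathbb Z(y_2-y_1)$. These maxima are attained, and $y_1,y_2,y_3$ are three heaviest knots, in order. The sign of $\gamma(y_r)$ is that of $\kappa(\{y_r\})$.*

*(ii) Among signed measures $\nu$ with $\|\nu\|\le1$ and $\phi_\nu\bar\rho$ real almost everywhere, $\kappa$ uniquely maximises $\sum_{r=1}^3\operatorname{sgn}\{\gamma(y_r)\}\,\nu(\{y_r\})$.*

*(iii) For signals in $\bigcup_{k\ge0}\mathcal D_k$ and errors satisfying (2.1), $F_W$ determines both $k$ and $F_X$.*

The proof is in Appendix A.4, and uses the lemmas of Appendices A.2 and A.3.

## 5 Large-sample properties

### 5.1 General consistency

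Our main theorem is the counterpart of Theorem 7 of DH. Its limit is the true signal distribution.

**Theorem 3.** *Assume (2.1), let $F_X\in\mathcal D_k$ with $k$ known, and take $T=\hat T$. Then, with probability 1,*

$$\|\hat\kappa-\kappa\|_{\rm BL}\to0\qquad\text{and}\qquad\hat F_X\to F_X\ \text{weakly}.$$

See Appendix A.5 for a proof. Neither $X$ nor $U$ need have any moments. The function $\phi_W$ may have zeros, $\phi_U$ may decay arbitrarily fast, and $R_N$ may decay arbitrarily slowly.

### 5.2 Rates of convergence

Here $T=T_n$ is deterministic. Implied constants may depend on $F_X$ and $F_U$.

**Theorem 4.** *Assume (2.1), and let $F_X\in\mathcal D_k$ with $k$ known. Let $T\to\infty$, and let $N=N_n\le m$ be integers such that $N\to m$ and $T\Delta_N\ge25$ for all large $n$.*

*(a) Suppose that $\phi_U(t)\ge c(1+|t|)^{-\beta}$ for all $t$, with $c>0$ and $\beta\ge0$, and that $T^{\beta+k+1}\delta_n\to0$. Then, with probability 1,*

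$$\|\hat\kappa-\kappa\|_{\rm BL}=O\big(R_N+NT^{\beta+k+1}\delta_n\big).$$

*(b) Suppose that $\phi_U(t)\ge c\exp(-C|t|^\beta)$ for all $t$, with $c,C,\beta>0$, and that $T=(\log n)^{1/(3\beta)}$. Then, with probability 1, $\|\hat\kappa-\kappa\|_{\rm BL}=O\{R_N+N(\log n)^{-A}\}$ for every $A>0$.*

**Corollary 1.** *Assume (2.1) and (4.1), and let $F_X\in\mathcal D_k$ with $k$ known and $m=\infty$. The following hold with probability 1.*

*(i) If $R_N=O(e^{-cN})$ for some $c>0$, $\phi_U$ is as in (a), and $T=(\log n)^{17}$, then*

$$\|\hat\kappa-\kappa\|_{\rm BL}=O\big\{n^{-1/2}(\log n)^{17(\beta+k+1)+3}\big\}.$$

*(ii) If $R_N=O(e^{-cN})$ for some $c>0$, and $\phi_U$ and $T$ are as in (b), then $\|\hat\kappa-\kappa\|_{\rm BL}=O\{(\log n)^{-A}\}$ for every $A>0$.*

*(iii) If $R_N=O(N^{-\alpha})$ for some $\alpha>0$, $\phi_U$ is as in (a), and $T=n^{1/\{2(\beta+k+2)\}}$, then $\|\hat\kappa-\kappa\|_{\rm BL}=O(T^{-\min(\alpha,6)/8})$.*

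Proofs are in Appendix A.6. Parts (i) and (ii) apply to almost every Dirichlet process draw in Example 1, and to almost every draw in Example 2. Part (iii) applies to Pitman–Yor draws. In (i) the choice of $T$ involves no unknown quantity.

These rates transfer to $F_X$ as follows. If $k=0$, then $\|\hat F_X-F_X\|_{\rm BL}\le2\|\hat\kappa-\kappa\|_{\rm BL}+1/n$. If $k\ge1$ and $F_X$ is supported in a known interval $[-L,L]$, put

$$J_\nu(x)=\int\{x-\max(y,-L)\}_+^k\,d\nu(y).$$

Integrating (2.2) gives $F_X(x)=J_\kappa(x)/J_\kappa(L)$. The integrands are bounded and Lipschitz in $y$, uniformly for $|x|\le L$. Hence $J_{\hat\kappa}(x)/J_{\hat\kappa}(L)$ converges to $F_X(x)$ uniformly on $[-L,L]$, at the rates in Corollary 1.

## 6 Limitations

Assumption (MV) and membership of $\mathcal D_k$ are not nested, so Theorem 3 does not cover every distribution covered by DH. In particular, it says nothing about lattice distributions or infinitely differentiable densities. For finite $m$, Theorem 4 loses a slowly growing factor relative to the rate that DH obtain under (MV). The exponents in Corollary 1 are not claimed to be optimal, and the rates are not uniform in $F_X$. Like DH, we exclude errors whose characteristic function changes sign. We have not studied the numerical performance of the method.

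## A Appendix

### A.1 Proof of Theorem 1

For $s>0$, let $\lambda$ have masses $(1,6,1)/8$ at $(-s,0,s)$, and let $\sigma$ have masses $(1,-5,32,-5,1)/24$ at $(-2s,\dots,2s)$. On $(-3s,\dots,3s)$,

$$\sigma*\lambda=(1,1,3,182,3,1,1)/192,\qquad |\sigma|*\lambda=(1,11,63,202,63,11,1)/192.$$

Hence $\sigma*\lambda\ge|\sigma|*\lambda/21$.

Consider distributions $G_0=G_1*\lambda$ supported in $I$, where $G_1$ is a distribution and $s>0$ is arbitrary. These are dense among the distributions on $I$. Fix one, and let $K(y)=(3/s)e^{-6|y|/s}$.

If $G$ is supported in $I$, the ratio $(K*G)/(K*G_0)$ is constant on each of the two half-lines outside $I$. On $I$ it tends to 1 uniformly as $G\to G_0$ weakly. Therefore, for all $G$ in a neighbourhood of $G_0$, we have $|K*G-K*G_0|\le K*G_0/21$ everywhere. For such $G$,

$$\sigma*K*G\ \ge\ K*G_1*\big(\sigma*\lambda-|\sigma|*\lambda/21\big)\ \ge\ 0.$$

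So $\sigma*K*G$ is a probability density. Its characteristic function is

$$\phi_G(t)\,\frac{32-10\cos st+2\cos2st}{24\,(1+s^2t^2/36)},$$

which is a strictly positive multiple of $\phi_G(t)$. Its variance is $\operatorname{var}(G)-s^2/12+s^2/18<\operatorname{var}(G)$. The union of these neighbourhoods is the required set. ∎

### A.2 The spectrum of the phase function

Let $z_1,z_2,\dots$ be independent and uniform on the unit circle. Put $Y=\sum_ja_jz_j$ and $\Phi=Y/|Y|$. Conditioning on all coordinates but one shows that $Y\ne0$ almost surely. For a finitely supported integer vector $v$, let

$$c(v)=E\Big(\Phi\prod_j z_j^{-v_j}\Big).$$

Conjugating all the $z_j$ shows that $c(v)$ is real. Rotating them together shows that $c(v)=0$ unless $\sum_jv_j=1$. By Parseval's identity, $\sum_vc(v)^2=1$. Write $e_j$ for the $j$th unit vector.

**Lemma 1.** *(a) $\epsilon_jc(e_j)>0$. (b) If $v_j\ne0$ and $v\ne e_j$, then $|c(v)|<|c(e_j)|$. (c) $|c(e_j)|-|c(e_l)|$ has the same sign as $p_j-p_l$, and vanishes when $p_j=p_l$.*

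*Proof.* Replacing $z_j$ by $\epsilon_jz_j$, we may assume that $a_j=p_j$. For $s>0$, write $1+se^{i\theta}=|1+se^{i\theta}|\,e^{i\alpha(\theta)}$, and let

$$b_l(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos\{\alpha(\theta)-l\theta\}\,d\theta$$

be the $l$th Fourier coefficient of $e^{i\alpha}$. We first show that

$$|b_l(s)|<b_1(s)\qquad\text{for all } s>0 \text{ and } l\notin\{0,1\}. \tag{A.1}$$

The function $b_1$ is the derivative of the convex function $s\mapsto(2\pi)^{-1}\int|1+se^{i\theta}|\,d\theta$. For $s<1$, Parseval's identity for $(1+se^{i\theta})^{1/2}$ shows that this function equals

$$\sum_{j\ge0}\binom{1/2}{j}^2s^{2j}=1+\frac{s^2}4+\frac{s^4}{64}+\cdots.$$

So $b_1(s)\ge s/2+s^3/16$ for $s<1$. Since $b_1$ is nondecreasing, $b_1(s)>\min(s,1)/2$ for all $s>0$.

For $s\neq1$, integration by parts gives $|l\,b_l(s)|\le(2\pi)^{-1}\int|\alpha'|$, where $\alpha'=s(s+\cos\theta)/|1+se^{i\theta}|^2$. If $s>1$, then $\alpha$ increases by $2\pi$ over a period, and the bound is 1. If $s<1$, then $\alpha$ oscillates once between $\pm\arcsin s$, and the bound is $(2/\pi)\arcsin s\le s$. Using continuity at $s=1$, we obtain $|b_l(s)|\le\min(s,1)/2$ for $|l|\ge2$.

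For $l=-1$, note that

$$b_1-b_{-1}=\frac2\pi\int_0^\pi\sin\alpha(\theta)\sin\theta\,d\theta,\qquad b_1+b_{-1}=\frac2\pi\int_0^{\pi/2}\{\cos\alpha(\theta)-\cos\alpha(\pi-\theta)\}\cos\theta\,d\theta.$$

The first integrand is positive. So is the second, because $1+se^{i\theta}$ and $1+se^{i(\pi-\theta)}$ have the same positive imaginary part and the former has the larger real part. This proves (A.1).

Now let $Y'=Y-p_jz_j$, which is nonzero almost surely, and put $\Phi'=Y'/|Y'|$. Condition on the coordinates other than $z_j$, and write $z_j=\Phi'e^{i\theta}$. This gives

$$c(v)=E\Big\{b_{v_j}(p_j/|Y'|)\,(\Phi')^{1-v_j}\prod_{l\ne j}z_l^{-v_l}\Big\}.$$

In particular, $c(e_j)=E\{b_1(p_j/|Y'|)\}>0$, which is (a). If $v_j\notin\{0,1\}$, then (b) follows from (A.1). If $v_j=1$ and $v\ne e_j$, the product is uniform on the circle while $b_1>0$. The triangle inequality is then strict, and (b) again follows.

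For (c), the case $p_j=p_l$ holds by symmetry. Otherwise let $Y^*$ be $Y$ with $p_j$ and $p_l$ interchanged. Since $E|Y^*|=E|Y|$,

$$(p_j-p_l)\{c(e_j)-c(e_l)\}=E\operatorname{Re}\{\Phi\,\overline{(Y-Y^*)}\}=E\{|Y^*|-\operatorname{Re}(\Phi\overline{Y^*})\}\ge0.$$

Equality would make $Y\overline{Y^*}$ real almost surely. That is impossible, since its coefficients of $z_j\bar z_l$ and $z_l\bar z_j$ are $p_j^2$ and $p_l^2$. ∎

By (2.3) we may define $\gamma(\sum_jv_jx_j)=c(v)$, and $\gamma=0$ at all other points. The next lemma shows that this agrees with the definition in Theorem 2.

**Lemma 2.** *We have*

$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}M_T\big(1\{|\phi_\kappa|\le\eta\}\big)=0. \tag{A.2}$$

*For each $\eta>0$ there is a finite set $\Lambda\subset\mathbb R$, which can be taken to contain any given finite set, such that*

$$\limsup_{T\to\infty}M_T\Big(\Big|\rho(t)-\sum_{\lambda\in\Lambda}\gamma(\lambda)e^{it\lambda}\Big|\Big)<\eta. \tag{A.3}$$

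*Consequently $M_T\{\rho(t)e^{-ity}\}\to\gamma(y)$ for every $y$.*

*Proof.* We have $M_T(e^{it\lambda})=e^{-T|\lambda|}$. Let $t/T$ have density $\omega$, and consider the law of $(e^{itx_j})_j$ on the compact product of circles. By (2.3), each nontrivial Fourier coefficient of this law tends to 0 as $T\to\infty$. The law therefore converges weakly to that of $(z_j)_j$.

Since $Y$ is a continuous function of $(z_j)_j$ and $\Pr(Y=0)=0$, the portmanteau theorem gives (A.2). Next choose a finite partial sum $\Phi_0$ of the Fourier series of $\Phi$ with $E|\Phi-\Phi_0|^2<\eta^2$. Adding further terms preserves this inequality. The function $|\Phi-\Phi_0|$ is bounded and almost everywhere continuous, so (A.3) follows from weak convergence and (3.1). The last assertion follows from (A.3). ∎

### A.3 A stability inequality

Put $H_0(y)=B(y/2)$ and $H_1(y)=yH_0(y)$. Let $g$ be the sum of the moduli of the Fourier transforms of $B$, $H_0$ and $H_1$. It is bounded and decreases faster than any power. For a signed measure $\nu$, define

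$$D_\nu(t)=\big|\operatorname{Im}\{\phi_\nu(t)\overline{\phi_\kappa(t)}\}\big|,\qquad e(\nu)=\int D_\nu(Ts)\,g(s)\,ds.$$

**Lemma 3.** *Suppose that $p_1\ge p_2\ge p_3\ge p_j$ for all $j>3$, and put $P=p_1+p_2+p_3$. Let $T\ge1$ and a finite $N\in[3,m]$ satisfy $T\Delta_N\ge25$. Let*

$$w(y)=\sum_{r=1}^3\epsilon_rB\{T(y-s_r)\},\qquad\text{where } |s_r-x_r|\le1/T.$$

*For a signed measure $\nu$ with $\|\nu\|\le1$, put $\zeta=(P-\int w\,d\nu)_++R_N+Ne(\nu)$. Then*

$$\|\nu-\kappa\|_{\rm BL}\le C(\zeta+T^{-1}),\qquad \|\nu^\sharp-\kappa\|_{\rm BL}\le C\zeta,$$

*where $C$ depends only on $p_3$.*

*Proof.* All knot indices below are at most $N$. Put $b=1/T$ and $I_j=[x_j-4b,\,x_j+4b]$. Then $w(x_r)=\epsilon_r$ for $r\le3$, and the $r$th term of $w$ vanishes outside $I_r$. Two distinct points of the form $x_j+x_{j'}-x_l$ are at least $25b$ apart. The same is true of two distinct points of the form $x_j-x_l$.

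*Step 1. Odd test functions.* Write

$$\langle h,\nu\rangle=\int\sum_{j\le N}a_jh(y-x_j)\,d\nu(y).$$

Suppose that $h$ is odd, and is a sum of at most $6N$ functions of the form $\pm H\{\pm T(y-y_0)\}$ with $H\in\{B,H_0,H_1\}$. Its Fourier transform $\tilde h(t)=\int e^{-ity}h(y)\,dy$ is odd, and $|\tilde h(t)|\le6Nb\,g(bt)$. By Fourier inversion,

$$\iint h(y-x)\,d\kappa(x)\,d\nu(y)=\frac1{2\pi}\int\tilde h\,\phi_\nu\,\overline{\phi_\kappa}\,dt.$$

The real part of $\phi_\nu\overline{\phi_\kappa}$ is even, so it contributes nothing. Removing the knots beyond the $N$th, we obtain

$$|\langle h,\nu\rangle|\le Ne(\nu)+\|h\|_\infty R_N. \tag{A.4}$$

*Step 2. A dual certificate.* Take

$$h(y)=\sum_{l=4}^N\epsilon_l\{w(x_l-y)-w(x_l+y)\},\qquad \Psi(y)=(1-R_N)w(y)+\sum_{j\le N}a_jh(y-x_j).$$

The function $h$ is odd. It consists of disjoint bumps within distance $4b$ of the points $\pm(x_l-x_r)$, where $r\le3<l$, and $|h|\le1$. Therefore $\Psi(y)=0$ unless $y$ is within $4b$ of a point $z=x_j+x_{j'}-x_l$. Near such a point, the term of the sum that belongs to a knot $x$ vanishes unless $z-x$ is the centre of one of the bumps. By (2.3) there are three cases.

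- Suppose $z=x_r$ with $r\le3$. Only the knots $x_l$ with $l>3$ contribute, and $h(y-x_l)=-\epsilon_lw(y)$. So $\Psi(y)=(1-R_N-\sum_{l=4}^Np_l)\,w(y)=Pw(y)$.
- Suppose $z=x_l$ with $l>3$. Only $x_1,x_2,x_3$ contribute, and $\Psi(y)=\epsilon_l\sum_{r\le3}a_rw(x_l+x_r-y)$. The $r$th term of this sum lies in $[0,p_r]$.
- Suppose $z=x_j+x_{j'}-x_l$ with $l\notin\{j,j'\}$. Then $w(y)=0$, and only $x_j$ and $x_{j'}$ can contribute. So $|\Psi(y)|\le p_1+p_2$.

We conclude that

$$0\le\epsilon_j\Psi\le P\ \text{ on } I_j,\qquad |\Psi|\le P-p_3\ \text{ outside } \textstyle\bigcup_jI_j. \tag{A.5}$$

Let $\nu_j$ be the restriction to $I_j$ of the positive part of $\epsilon_j\nu$. Put

$$q_j=\nu_j(\mathbb R),\qquad d_j=\int(y-x_j)\,d\nu_j(y),\qquad \nu^\circ=\sum_j\epsilon_j\nu_j,\qquad \theta=1-\sum_jq_j.$$

Then $|\nu|=\sum_j\nu_j+\nu'$, where $\nu'=|\nu-\nu^\circ|$ has mass at most $\theta$. By (A.5),

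$$\int\Psi\,d\nu\le P(1-\theta)+(P-p_3)\theta=P-p_3\theta.$$

By (A.4), $\int\Psi\,d\nu\ge\int w\,d\nu-2R_N-Ne(\nu)$. Therefore

$$\theta\le2\zeta/p_3. \tag{A.6}$$

*Step 3. Masses and barycentres.* For $j\ne l$ and $H\in\{H_0,H_1\}$, define the odd function

$$h_{jl}(y)=H\{T(y-x_j+x_l)\}-H\{T(-y-x_j+x_l)\}.$$

Recall that $H_0$ equals 1 on $[-4,4]$ and vanishes outside $[-6,6]$. In $\langle h_{jl},\nu^\circ\rangle$, the first term of $h_{jl}$ therefore involves only $\nu_j$ and the knot $x_l$. The second involves only $\nu_l$ and the knot $x_j$. Hence

$$\epsilon_j\epsilon_l\langle h_{jl},\nu^\circ\rangle=\begin{cases}p_lq_j-p_jq_l&\text{if }H=H_0,\\ T(p_ld_j+p_jd_l)&\text{if }H=H_1.\end{cases}$$

Any sum $\sum_{j=2}^N\pm h_{j1}$ consists of disjoint bumps, and so is bounded by 6. Apply (A.4) to these sums and to $h_{23}$. Replacing $\nu$ by $\nu^\circ$ costs at most $6\theta$. With suitable signs, and using (A.6), we get

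$$\sum_{j=2}^N|p_1q_j-p_jq_1|+T\sum_{j=2}^N|p_1d_j+p_jd_1|+T|p_3d_2+p_2d_3|\le C\zeta. \tag{A.7}$$

Since $\sum_jq_j=1-\theta$ and $\sum_{j\le N}p_j=1-R_N$, the first sum shows that $|q_1/p_1-1|\le C\zeta$. Moreover,

$$\frac{2d_1}{p_1}=\Big(\frac{d_1}{p_1}+\frac{d_2}{p_2}\Big)+\Big(\frac{d_1}{p_1}+\frac{d_3}{p_3}\Big)-\Big(\frac{d_2}{p_2}+\frac{d_3}{p_3}\Big),$$

so $T|d_1|\le C\zeta$. Substituting both bounds in (A.7) gives

$$\sum_j|q_j-p_j|+T\sum_j|d_j|\le C\zeta. \tag{A.8}$$

*Step 4. Conclusion.* Moving $\nu_j$ to the point $x_j$ shows that

$$\|\nu-\kappa\|_{\rm BL}\le\theta+4b+\sum_j|q_j-p_j|+R_N.$$

With (A.6) and (A.8), this proves the first inequality.

For $y\in I_j$, the window $[y-8b,\,y+8b]$ contains $I_j$ and is contained in $I_j'=[x_j-12b,\,x_j+12b]$. If $q_j>0$, it follows that

$$|\tau(y)-x_j|\le\{|d_j|+12b\,\nu'(I_j')\}/q_j.$$

The intervals $I_j'$ are disjoint, so $\sum_j\int|\tau-x_j|\,d\nu_j\le\sum_j|d_j|+12b\theta$. Therefore

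$$\|\nu^\sharp-\kappa\|_{\rm BL}\le\theta+\sum_j|d_j|+12b\theta+\sum_j|q_j-p_j|+R_N\le C\zeta.\qquad∎$$

### A.4 Proof of Theorem 2

(i) The limit exists by Lemma 2. Suppose that the points chosen before stage $r$ are knots. By (2.3), every other knot is eligible at stage $r$.

Let $y$ be eligible, with $\gamma(y)\ne0$. Then $y=\sum_jv_jx_j$ with $\sum_jv_j=1$. All such combinations of the knots already chosen are excluded, so $v_j\ne0$ for some knot $x_j$ not yet chosen. By Lemma 1(b), $|\gamma(y)|<|\gamma(x_j)|$ unless $y=x_j$. By Lemma 1(c), the maximisers at stage $r$ are therefore exactly the heaviest remaining knots. Lemma 1(a) gives the signs.

(ii) Number the knots so that $y_r=x_r$. The measure $\kappa$ is feasible and attains the value $P$. Let $\nu$ be feasible with value at least $P$, and apply Lemma 3 with $s_r=x_r$. Here $e(\nu)=0$, and $\int w\,d\nu\to\sum_r\epsilon_r\nu(\{x_r\})$ as $T\to\infty$. Hence $\|\nu-\kappa\|_{\rm BL}\le CR_N$ for every finite $N\in[3,m]$, and so $\nu=\kappa$.

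(iii) Suppose that signals in $\mathcal D_k$ and $\mathcal D_{k'}$ give the same $F_W$, and use primes for the second.

If $k'-k$ is odd, then $\rho'(t)=\pm i\operatorname{sgn}(t)\rho(t)$. For every $\lambda$ we have $M_T\{\operatorname{sgn}(t)e^{it\lambda}\}\to0$, by symmetry if $\lambda=0$ and by the Riemann–Lebesgue lemma otherwise. Then (A.3) gives $\gamma'\equiv0$, contradicting (i).

So $k'-k$ is even, and $\rho'=\pm\rho$. By (i) and (ii), $\kappa'=\pm\kappa$. Hence

$$(-it)^{k'}\phi_{X'}(t)/Z'=\pm(-it)^k\phi_X(t)/Z.$$

Letting $t\to0$ gives $k'=k$, and then $\phi_{X'}=\phi_X$. ∎

### A.5 Proof of Theorem 3

*Step 1. Sampling error.* The variable $\int|\hat\phi_W-\phi_W|\,\omega$ has mean at most $n^{-1/2}$, and changes by at most $2/n$ when one observation is altered. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$. Take $x=2(\log n/n)^{1/2}$ and apply the Borel–Cantelli lemma. Almost surely, for all large $n$,

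$$\int|\hat\psi-\psi|\,\omega\le\delta_n.$$

Almost surely, too, $\hat\phi_W(t)\to\phi_W(t)$ for all $t$, by the Glivenko–Cantelli theorem. Fix a sample path with both properties. The rest of the proof is deterministic.

By (3.1), $\kappa$ satisfies (3.2) for large $n$, and

$$\int D_{\hat\nu}\,u\,\omega\le2\delta_n,\qquad \int|\hat\rho-\rho|\max(|\psi|,|\hat\psi|)\,\omega\le2\delta_n. \tag{A.9}$$

The second bound uses $|\hat\rho-\rho|\max(|\psi|,|\hat\psi|)\le2|\hat\psi-\psi|$.

*Step 2. The three knots are found.* In this step and the next, $T$ is any sequence satisfying

$$T\to\infty,\qquad M_T(|\hat\rho-\rho|)\to0. \tag{A.10}$$

We claim that, for each large $n$, there are $y_1,y_2,y_3$ as in Theorem 2(i) such that

$$T|\hat s_r-y_r|\le1,\qquad \operatorname{sgn}\hat\gamma(\hat s_r)=\operatorname{sgn}\gamma(y_r),\qquad r=1,2,3. \tag{A.11}$$

There are finitely many possible triples, and the values $\Gamma_r=|\gamma(y_r)|$ do not depend on the triple. Since $\sum_y\gamma(y)^2=1$, we can choose $\eta\in(0,\Gamma_3/12)$ so that, whatever the earlier choices, every point $y$ eligible at stage $r$ with $|\gamma(y)|\ge\Gamma_r-6\eta$ is a maximiser at that stage.

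Take $\Lambda$ as in (A.3), containing all possible $y_r$. Let $\lambda(y)$ be a point of $\Lambda$ nearest to $y$. By (A.3) and (A.10), for large $n$,

$$\sup_y\big|\hat\gamma(y)-\gamma\{\lambda(y)\}e^{-T|y-\lambda(y)|}\big|\le3\eta. \tag{A.12}$$

Suppose that (A.11) holds before stage $r$. Let $\mathcal E$ be the closed set excluded at stage $r$ in Theorem 2(i). Let $\hat{\mathcal E}$ be the same set built from the estimates. Both are empty if $r=1$. Otherwise, the distances of each point of $\Lambda$ to $\mathcal E$ and to $\hat{\mathcal E}$ differ by $O(1/T)$. So, for large $n$, the search region for $\hat s_r$ contains $\Lambda\setminus\mathcal E$, and it contains no point within $O(1/T)$ of $\Lambda\cap\mathcal E$.

By (A.12), $|\hat\gamma(\hat s_r)|\ge\Gamma_r-3\eta$. Hence $\lambda=\lambda(\hat s_r)$ satisfies

$$|\gamma(\lambda)|\,e^{-T|\hat s_r-\lambda|}\ge\Gamma_r-6\eta>\Gamma_r/2.$$

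Thus $|\hat s_r-\lambda|=O(1/T)$, and so $\lambda\notin\mathcal E$. By the choice of $\eta$, $\lambda$ is a maximiser at stage $r$, and we take $y_r=\lambda$. The last display then gives $T|\hat s_r-y_r|<\log2$. The signs agree by (A.12), since $\Gamma_r/2>3\eta$. This proves (A.11) by induction.

*Step 3. A general bound.* Let $N_0$ be the largest index of any possible $y_r$. Let $N\ge N_0$ satisfy $T\Delta_N\ge25$. Permuting the first $N$ knots changes neither $R_N$ nor $\Delta_N$, so we may assume that $y_r=x_r$. By (A.11), Lemma 3 applies with $w=\hat w$. Since $\kappa$ is feasible,

$$\int\hat w\,d\hat\nu\ge\int\hat w\,d\kappa-n^{-1}\ge P-R_N-n^{-1}.$$

Therefore, for all large $n$ and all such $N$,

$$\|\hat\kappa-\kappa\|_{\rm BL}\le C\{R_N+Ne(\hat\nu)+n^{-1}\}. \tag{A.13}$$

*Step 4. The data-driven choice of T.* For fixed $T$, dominated convergence and (3.1) give

$$\limsup_{n\to\infty}S_n(T)\le T^{-1}+M_T(1\{\phi_\kappa=0\}).$$

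By (A.2), the right side tends to 0 as $T\to\infty$. Hence $S_n(\hat T)\to0$, and in particular $\hat T\to\infty$.

Let $\chi$ denote either $|\hat\rho-\rho|$ or $D_{\hat\nu}$. Then $0\le\chi\le2$. By (A.9), together with $|\psi|\le u$ and $D_{\hat\nu}\le1$, we have $\int\chi\,|\hat\phi_W|\,\omega\le3\delta_n$. So the integral of $\chi$ over the set $\{|\hat\phi_W|\,\omega\ge\delta_n\}$ is at most 3. Since $\omega\le1/\pi$, it follows that $M_T(\chi)\le2S_n(T)$.

Thus (A.10) holds for $T=\hat T$. Also $e(\hat\nu)\to0$, because $g\le C\omega$. For each fixed $N\ge N_0$, (A.13) now gives $\limsup_n\|\hat\kappa-\kappa\|_{\rm BL}\le CR_N$. Letting $N\to m$ proves that $\|\hat\kappa-\kappa\|_{\rm BL}\to0$.

*Step 5. Convergence of the distribution estimator.* For $k=0$ this is immediate. Let $k\ge1$. By Step 4, $\phi_{\hat\kappa}\to\phi_\kappa$ pointwise and boundedly. Since $|\phi_W|\le|\phi_X|$, we have $Q(F_X,Z)\to0$, and hence $Q(\hat F_X,\hat Z)\to0$. The sequence $\hat Z$ is bounded, because $\int|\phi_{\hat\kappa}|e^{-t^2}dt$ has a positive limit.

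Every subsequence therefore has a further subsequence along which $\hat Z$ tends to some $z$, and the integrand of $Q(\hat F_X,\hat Z)$ tends to 0 almost everywhere. Along it, almost everywhere,

$$\phi_{\hat F_X}\to(z/Z)\,\phi_X,\qquad |\phi_W|\le(z/Z)\,|\phi_X|\le1.$$

Letting $t\to0$ in the inequalities shows that $z=Z$. Almost everywhere convergence of characteristic functions to a characteristic function implies weak convergence. So $\hat F_X\to F_X$ along the further subsequence, and hence along the whole sequence. ∎

### A.6 Proofs of Theorem 4 and Corollary 1

We work on the sample paths of Appendix A.5. By (A.13), it suffices to verify (A.10) and to bound $e(\hat\nu)$.

For $L,\eta>0$, split the line according to whether $|t|>LT$ and whether $|\phi_\kappa(t)|\le\eta$. By (A.9),

$$M_T(|\hat\rho-\rho|)\le2\int_{|s|>L}\omega(s)\,ds+2M_T(1\{|\phi_\kappa|\le\eta\})+\frac{2\delta_n}{\pi\eta T}\sup_{0<|t|\le LT}\frac1{u(t)\omega(t)}. \tag{A.14}$$

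In view of (A.2), condition (A.10) holds if the last term tends to 0 for all fixed $L$ and $\eta$.

In case (a), $1/\{u(t)\omega(t)\}\le C(1+|t|)^{\beta+k+2}$. The last term of (A.14) is therefore $O(T^{\beta+k+1}\delta_n)$, which tends to 0. By (A.9) and the rapid decrease of $g$,

$$e(\hat\nu)\le\frac{2\delta_n}{T}\sup_{t\ne0}\frac{g(t/T)}{u(t)\omega(t)}=O(T^{\beta+k+1}\delta_n).$$

In case (b), $T^{2\beta}=(\log n)^{2/3}$, so $1/(u\omega)\le n^{o(1)}$ uniformly on $0<|t|\le T^2$. The last term of (A.14) again tends to 0. For every $A>0$,

$$e(\hat\nu)\le n^{o(1)}\delta_n+\int_{|s|>T}g(s)\,ds=O\{(\log n)^{-A}\}.$$

This proves Theorem 4.

For part (i) of the corollary, take $N=\lceil(\log n)^2\rceil$. Then $T\Delta_N\to\infty$ by (4.1), and $R_N=O(1/n)$, so Theorem 4(a) gives the result.

For (ii) and (iii), take $N=\lfloor c'T^{1/8}\rfloor$, with $c'>0$ small enough that $T\Delta_N\ge25$. In (ii), $R_N$ decreases faster than any power of $\log n$, and Theorem 4(b) applies. In (iii), $R_N=O(T^{-\alpha/8})$ and

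$$NT^{\beta+k+1}\delta_n=O\{T^{-7/8}(\log n)^{1/2}\}=O(T^{-6/8}),$$

so Theorem 4(a) applies. ∎

## References

Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Beinert, R. and Plonka, G. (2017). Sparse phase retrieval of one-dimensional signals by Prony's method. arXiv:1701.08947.

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.*, **34**, 1204–1232.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scand. J. Statist.*, **41**, 227–239.

Candès, E.J. and Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, **67**, 906–956.

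Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, **83**, 1184–1186.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. Roy. Statist. Soc.* Series B, **78**, 231–252.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

Florens, J.-P., Simar, L. and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. *J. Amer. Statist. Assoc.*, **115**, 425–451.

Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory*, **21**, 32–40.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, **50**, 303–323.

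Hayes, M.H., Lim, J.S. and Oppenheim, A.V. (1980). Signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.*, **28**, 672–680.

Hunter, D.R., Wang, S. and Hettmansperger, T.P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.*, **35**, 224–251.

Jacques, L. and Feuillen, T. (2021). The importance of phase in complex compressive sensing. *IEEE Trans. Inform. Theory*, **67**, 4150–4161.

Law, H.C.L., Yau, C. and Sejdinovic, D. (2017). Testing and learning on distributions with symmetric noise invariance. *Adv. Neural Inf. Process. Syst.*, **30**.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Meister, A. (2006). Density estimation with normal measurement error with unknown variance. *Statist. Sinica*, **16**, 195–211.

Nghiem, L. and Potgieter, C.J. (2018). Density estimation in the presence of heteroscedastic measurement error of unknown type using phase function deconvolution. *Statist. Med.*, **37**, 3679–3692.

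Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, **25**, 855–900.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica*, **4**, 639–650.

Sollfrey, W. (1965). *Hard Limiting of Three and Four Sinusoidal Signals.* Research Memorandum RM-4653, RAND Corporation, Santa Monica.
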